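\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,mathtools,enumitem,cite}
\setlist{nolistsep}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1\mid#2\rangle}
\newcommand{\half}{\tfrac12}
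\newcommand{\dlt}{\delta}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{\bfseries\sffamily On the Asymptotic Behavior of Splitting Algorithms:\\ Convergence Implies Infeasibility Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Banjac and Lygeros \cite{BL} proved that differences of consecutive Douglas-Rachford and proximal-point iterates converge to certificates of strong infeasibility.
Their proof needs the iteration to be an averaged operator.
We show that this structure is unnecessary.
Consider any stationary splitting algorithm with scalar coefficients that evaluates each operator once per iteration, through a resolvent or a cocoercive forward step.
Suppose that on every \emph{solvable} monotone inclusion its iterates are bounded and have square-summable differences.
We prove that the differences then converge strongly on \emph{every} inclusion in a real Hilbert space, and that the limit is nonzero exactly when the inclusion is strongly infeasible.
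For convex optimization problems, the limit splits into certificates of primal and dual strong infeasibility.
The result applies to iterations that are not nonexpansive.
Examples include the alternating direction method of multipliers with any multiplier step below the golden ratio, and the primal-dual hybrid gradient algorithm with any step-size product below $4/3$.
\end{abstract}

\section{Introduction}\label{sec:intro}
A solver for convex optimization has to report when the problem it is given has no solution.
Many first-order solvers do so by monitoring the difference between consecutive iterates.
For the Douglas-Rachford algorithm, this practice is justified in \cite{BGSB,RLY}.
The authors in \cite{BL} treat a quadratic objective and an arbitrary closed convex constraint set in a Hilbert space, and observe that the proximal-point algorithm produces certificates of the same kind.
Further results concern the Douglas-Rachford algorithm for two general convex functions \cite{Banjac}, the primal-dual hybrid gradient (PDHG) algorithm \cite{ADLL,JMV}, Halpern's iteration \cite{PR}, a linearized alternating direction method of multipliers (ADMM) \cite{BPMS}, and graph splitting algorithms for feasibility problems \cite{CLT}.

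These results start from a nonexpansive operator and its minimal displacement vector, and go back to the theorems of Pazy \cite{Pazy} and of Baillon, Bruck, and Reich \cite{BBR}.
Many convergent algorithms do not fit this pattern.
For instance, ADMM with the popular multiplier step $1.618$ is not nonexpansive in any problem-independent norm (Remark~\ref{rem:admm}).
Its convergence proof uses a Lyapunov function centered at a solution, and says nothing when no solution exists.

This paper shows that the similarity observed in \cite{BL} is an instance of a general law: a splitting algorithm that converges on all solvable problems, in the sense of Assumption~\ref{ass}, necessarily detects strong infeasibility (Theorem~\ref{thm}).
We assume nothing about how convergence was proved.
We also need no constraint qualification, closed range, or attainment of a minimal residual, and the primal and dual problems may both be infeasible.
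To our knowledge, this is the first such result for a general class of splitting algorithms that need not be nonexpansive.

The proof borrows several ideas.
Our coordinates are those of Spingarn's partial inverse \cite{Spingarn}.
From convergence we derive a frequency-domain inequality with multipliers of Zames-Falb type \cite{ZF}.
Kharitenko and Scherer \cite{KS} proved necessity of such multipliers for stable linear systems, by turning a dual certificate into a trajectory in a space of higher dimension.
We follow that idea, but need an additional construction at low frequencies because our systems have a continuum of equilibria.
Multipliers do not in general allow one to compare two trajectories \cite{KuS}, and so they do not give nonexpansiveness.
The central step, Proposition~\ref{prop:diff}, gets around this by comparing a trajectory with many of its own time shifts at once, so that the unfavorable terms telescope.

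We fix notation in the remainder of this section.
Section~\ref{sec:problem} describes the problems and the algorithms, and states the main theorem.
Section~\ref{sec:aux} derives consequences of convergence on solvable problems, and Section~\ref{sec:main} uses them to prove the theorem.
Section~\ref{sec:ex} applies it to ADMM and PDHG.

\subsection{Notation}
We follow \cite{BC} for convex analysis in a real Hilbert space $\Hs$.
The indicator function, support function, normal cone operator, and recession cone of a set $C$ are $\iota_C$, $\sigma_C$, $N_C$, and $\rec C$.
The resolvent of $B$ is $J_B$, and $P_V$ is the orthogonal projection onto a subspace $V$.
We write $\dlt s_{n+1}\eqdef s_{n+1}-s_n$ and $\one\eqdef(1,\dots,1)$.
Inequalities between vectors are componentwise.

Real matrices act blockwise on vectors $x=(x^1,\dots,x^k)\in\Hs^k$, and a subspace of $\R^k$ also denotes the corresponding subspace of $\Hs^k$.
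A quadratic form $\sum a_{ij}x^ix^j$ on $\R^k$ extends to $\Hs^k$ as $\sum a_{ij}\ip{x^i}{x^j}$.
Such forms are additive over direct sums of Hilbert spaces.
A complex Hilbert space is regarded as a real one by taking the real part of the inner product.
The letter $c$ denotes a positive constant that depends only on the algorithm and may change from line to line.

\section{Problem of Interest}\label{sec:problem}
Fix $\beta_1,\dots,\beta_m\ge0$ and consider the inclusion
\begin{equation}\label{eq:incl}
  \text{find } x\in\Hs \text{ such that } 0\in B_1x+\dots+B_mx,
\end{equation}
where each $B_i^{-1}-\beta_i\Id$ is maximally monotone.
Thus $B_i$ is any maximally monotone operator if $\beta_i=0$, and any $\beta_i$-cocoercive map $\Hs\to\Hs$ if $\beta_i>0$.
Our main interest is the case $B_i=\partial f_i$, with $f_i$ proper lower semicontinuous convex, which corresponds to
\begin{equation}\label{eq:opt}
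  \underset{x\in\Hs}{\rm minimize}\quad f_1(x)+\dots+f_m(x).
\end{equation}

\subsection{Optimality Conditions}
Define the following subspaces of $\R^m$:
\[
  V\eqdef\R\one,\qquad U\eqdef\{u\in V^\perp\mid u^i=0\text{ whenever }\beta_i>0\},\qquad W\eqdef V\oplus U.
\]
Solving \eqref{eq:incl} amounts to finding $x,u\in\Hs^m$ with $u^i\in B_ix^i$ for all $i$, such that the \emph{residual}
\[
  r\eqdef P_{V^\perp}x+P_Vu
\]
vanishes.
We call \eqref{eq:incl} \emph{strongly infeasible} if $\norm r$ is bounded away from zero over all pairs with $u^i\in B_ix^i$.

\subsection{Infeasibility Certificates}
Let $f(x)\eqdef\sum_if_i(x^i)$ on $\Hs^m$.
Problem~\eqref{eq:opt} minimizes $f$ over $V$, and its dual maximizes $-f^*$ over $V^\perp$.
They are \emph{strongly infeasible} if the distance between $\dom f$ and $V$, respectively between $\dom f^*$ and $V^\perp$, is positive.
Since $\dom f_i=\Hs$ when $\beta_i>0$, strong separation gives the following.

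\begin{fact}\label{fact:cert}
Problem~\eqref{eq:opt} is strongly infeasible if and only if $\sigma_{\dom f}(u)<0$ for some $u\in U$.
Its dual is strongly infeasible if and only if $\sigma_{\dom f^*}(x)<0$ for some $x\in V$.
\end{fact}

\subsection{Splitting Algorithms}
An algorithm is specified by real matrices $F,G,R,D$.
It has a state $s_n\in\Hs^d$, with $d$ arbitrary, and performs the iteration
\begin{equation}\label{eq:alg}
  x_n=Rs_n+Du_n,\qquad u_n^i\in B_ix_n^i\quad(i=1,\dots,m),\qquad s_{n+1}=Fs_n+Gu_n.
\end{equation}
Here $D$ is lower triangular, with $D_{ii}\le0$ and $\beta_i-D_{ii}>0$.
The pairs $(x_n^i,u_n^i)$ are then uniquely determined one after another, by a resolvent if $D_{ii}<0$ and by a forward step if $D_{ii}=0$.
This is the standard description of a \emph{frugal} splitting \cite{Ryu,MBG,UBTG}.
It includes the proximal-point, forward-backward, Douglas-Rachford, and Davis-Yin algorithms, with any constant relaxation, inertia, or other linear memory.

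\begin{assumption}\label{ass}~
\begin{enumerate}[label=(\roman*)]
\item The map $(s,u)\mapsto(Rs+Du,u)$ is a bijection from $\{(s,u)\in\R^{d+m}\mid s=Fs+Gu\}$ onto $V\times V^\perp$.
\item For every real Hilbert space, every instance of \eqref{eq:incl} that has a solution, and every $s_0$, the sequence $(s_n)$ is bounded and $\sum_n\norm{\dlt s_n}^2<\infty$.
\end{enumerate}
\end{assumption}

Part (i) says that fixed points correspond to primal-dual solutions.
Part (ii) holds for averaged iterations, and is also what the usual Lyapunov proofs for other iterations deliver.

\begin{theorem}\label{thm}
Under Assumption~\ref{ass}, there is a Euclidean norm $\norm\cdot_0$ on $W$, depending only on the algorithm and making $V$ and $U$ orthogonal, such that the following hold for every instance of \eqref{eq:incl} and every $s_0$.
\begin{enumerate}[label=(\roman*)]
\item The sequence $(\dlt s_n,\dlt x_n,\dlt u_n)$ converges strongly. Its limit $(\dlt s,\dlt x,\dlt u)$ does not depend on $s_0$, and satisfies $\dlt x\in V$ and $\dlt u\in U$.
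\item Whenever $u^i\in B_ix^i$ for all $i$, we have
\[
  \ip{\dlt x}{u}+\ip{x}{\dlt u}\le-\norm{\dlt x}_0^2-\norm{\dlt u}_0^2.
\]
The limit is nonzero if and only if \eqref{eq:incl} is strongly infeasible.
\item If $B_i=\partial f_i$ for all $i$, then
\begin{align*}
  \dlt u&=\argmin_{u\in U}\big(\sigma_{\dom f}(u)+\half\norm u_0^2\big), & \sigma_{\dom f}(\dlt u)&=-\norm{\dlt u}_0^2,\\
  \dlt x&=\argmin_{x\in V}\big(\sigma_{\dom f^*}(x)+\half\norm x_0^2\big), & \sigma_{\dom f^*}(\dlt x)&=-\norm{\dlt x}_0^2.
\end{align*}
Hence $\dlt u\ne0$ if and only if \eqref{eq:opt} is strongly infeasible, and $\dlt x\ne0$ if and only if its dual is strongly infeasible. Each nonzero limit is a certificate in the sense of Fact~\ref{fact:cert}.
\end{enumerate}
\end{theorem}

Since $V\subseteq\R^m$ is a line, part (iii) shows that all these algorithms produce the \emph{same} $\dlt x$ up to a positive factor.
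The same is true of $\dlt u$ when exactly two of the $\beta_i$ vanish.
Assumption~\ref{ass} is in force throughout Sections~\ref{sec:aux} and~\ref{sec:main}.

\section{Auxiliary Results}\label{sec:aux}

\subsection{Trajectories}
To $\xi=(s,u)\in\Hs^{d+m}$ we attach $x\eqdef Rs+Du$, the residual $r$, and
\[
  e\eqdef Fs+Gu-s,\qquad w\eqdef P_Vx+P_Uu,\qquad v\eqdef P_{W^\perp}u,\qquad g\eqdef(v,e).
\]
These are linear functions of $\xi$.
We write $w(\xi)$ when the argument matters, $w_n$ for $w(\xi_n)$, and so on.
We call $\xi$ an \emph{equilibrium} if $e=0$.

By Assumption~\ref{ass}(i), $r$ is a linear function of $e$, and $(w,v,e)\in W\times W^\perp\times\Hs^d$ is a system of linear coordinates for $\xi$.
Define quadratic forms $\psi=(\psi_1,\dots,\psi_m)$ by $\psi_i(\xi)\eqdef\ip{x^i}{u^i}-\beta_i\norm{u^i}^2$.
Then
\begin{equation}\label{eq:sum}
  \textstyle\sum_i\psi_i(\xi)+\sum_i\beta_i\norm{u^i}^2=\ip xu=\ip{w+v}{r}.
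\end{equation}
If $\beta_i>0$, then $u^i$ vanishes when $g=0$, and is thus a linear function of $g$.
Therefore
\begin{equation}\label{eq:sum2}
  \textstyle\sum_i\psi_i(\xi)=\ip wr+(\text{a quadratic form in }g).
\end{equation}

A \emph{trajectory} is a finite or infinite sequence $(\xi_n)$, in any Hilbert space, with $\dlt s_{n+1}=e_n$.
It is \emph{monotone} if $\psi(\xi_n-\xi_j)\ge0$ for all $n,j$, and \emph{anchored} if in addition $\psi(\xi_n)\ge0$ for all $n$.
Every run of \eqref{eq:alg} is a monotone trajectory.

\begin{proposition}\label{prop:basic}~
\begin{enumerate}[label=(\roman*)]
\item If $\psi(\xi)\ge0$, then $\norm\xi\le c\norm s$ and $\norm{\psi(\xi)}+\norm v^2\le c\norm\xi\norm e$.
\item There is an $M\ge1$ such that every anchored trajectory $\xi_0,\dots,\xi_L$ satisfies
\begin{equation}\label{eq:unif}
  \textstyle\norm{s_L}^2+\sum_{n<L}\norm{e_n}^2\le M\norm{s_0}^2.
\end{equation}
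\item For every infinite monotone trajectory and every $\theta>1$, the sequence $\theta^{-n}\norm{\xi_n}$ is bounded.
\end{enumerate}
\end{proposition}
\begin{proof}
(i): The inequality $\psi_i(\xi)\ge0$ gives $(\beta_i-D_{ii})\norm{u^i}\le\norm{(Rs)^i+\sum_{j<i}D_{ij}u^j}$, and the first claim follows by induction on $i$.
The second follows from \eqref{eq:sum} and the bound $\norm v^2\le c(\norm e^2+\sum_i\beta_i\norm{u^i}^2)$.
This bound holds because its right-hand side vanishes only if $u\in U$.

(ii): Otherwise, by scaling, there are finite anchored trajectories indexed by $j\ge1$, with $\norm{s_0}\le2^{-j}$ and with the left-hand side of \eqref{eq:unif} at least $j$.
For each $j$ and $i$, the points $(u_n^i,x_n^i-\beta_iu_n^i)$ and $(0,0)$ form a monotone set, which we extend to a maximally monotone operator.
The direct sum of these operators over $j$ is maximally monotone, since all their resolvents fix $0$.
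Take this sum as $B_i^{-1}-\beta_i\Id$.
The resulting inclusion has the solution $0$.
Start \eqref{eq:alg} from the direct sum of the initial states.
The $j$th component of this run begins with the $j$th trajectory, which contradicts Assumption~\ref{ass}(ii).

(iii): Otherwise there are $N\to\infty$ with $\norm{\xi_N}\to\infty$ and $\norm{\xi_{N-k}}\le\theta^{-k}\norm{\xi_N}$ for all $0\le k\le N$.
Fix $k$.
The trajectories $(\xi_{N-k},\dots,\xi_N)/\norm{\xi_N}$ are bounded, and their blocks can be embedded isometrically in a fixed Euclidean space.
A subsequence converges to a monotone trajectory.
The limit is anchored, since $\psi(\xi_n-\xi_0)\ge0$ and $\xi_0/\norm{\xi_N}\to0$.
Now (i) and (ii) give $1\le c\theta^{-k}$, which fails for large $k$.
\end{proof}

\subsection{Modes and an Energy Identity}
Let $z\in\Cx$.
A \emph{$z$-mode} is a vector $\xi$ over a complex Hilbert space with $e=(z-1)s$.
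Then $(z^n\xi)$ is a trajectory, and it is anchored if $\psi(\xi)\ge0$.
For $z$ near $1$, the map $\xi\mapsto(w,v,e-(z-1)s)$ is invertible.
Hence for each equilibrium $\omega$ there is a unique $z$-mode $\Xi_z\omega$ with the same $(w,v)$.
The matrix $\Xi_z$ is rational in $z$ with real coefficients, and $\Xi_1\omega=\omega$.

Put $\varrho(z)\eqdef|1-|z|^2|+|z-1|^2$, and note that $|\re(z-1)|\le\varrho(z)$.
If $\xi(z)$ is analytic at $1$ and its Taylor coefficients are real vectors, then $\re\xi(z)=\xi(1)+O(\varrho)$ and $\im\xi(z)=O(\varrho^{1/2})$.
It follows that
\begin{equation}\label{eq:real}
  \psi(\xi(z))=\psi(\re\xi(z))+\psi(\im\xi(z))=\psi(\xi(1))+O(\varrho(z)).
\end{equation}
The next result lets us move slack between the inequalities $\psi_i\ge0$.

\begin{proposition}\label{prop:transfer}
Let $z$ be near $1$, let $t\in V^\perp\subseteq\R^m$, and let $\eps\in\left]0,1\right]$ satisfy $\eps^2\ge\varrho(z)$.
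There is a $z$-mode $\mu(z,t,\eps)\in\Cx^{d+m}$, continuous in its arguments, with
\[
  \norm\mu^2\le c\norm t/\eps,\qquad\norm{\psi(\mu)-t}\le c\eps\norm t.
\]
\end{proposition}
\begin{proof}
For $t=0$ take $\mu=0$.
Otherwise let $a=(\norm t/\eps)^{1/2}$, and let $\omega$ be the real equilibrium with $x=a\one$ and $u=t/a$.
Then $\norm\omega^2\le c\norm t/\eps$ and $\norm{\psi(\omega)-t}\le c\eps\norm t$.
Take $\mu=\Xi_z\omega$.
The error in \eqref{eq:real} is at most $c\varrho\norm\omega^2\le c\eps\norm t$.
\end{proof}

For a $z$-mode $\xi$ with $z\ne1$ near $1$, define the \emph{balanced} mode $\xi^{\rm b}\eqdef\xi\oplus\mu(z,-P_{V^\perp}\psi(\xi),\varrho^{1/2})$.
For all $i$, it satisfies
\begin{equation}\label{eq:bal}
  \psi_i(\xi^{\rm b})=\tfrac1m\textstyle\sum_j\psi_j(\xi)+O(\varrho^{1/2}\norm{\psi(\xi)}),\qquad
  \norm{\xi^{\rm b}}^2\le\norm\xi^2+c\varrho^{-1/2}\norm{\psi(\xi)}.
\end{equation}

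Along a trajectory, $r_n$ is a linear function of $e_n=\dlt s_{n+1}$, and $s$ is a linear function of $(w,g)$.
So there are real linear maps $K\colon W\to W$ and $\Lambda$ such that every trajectory satisfies
\begin{equation}\label{eq:K}
  P_Wr_n=-K\dlt w_{n+1}+\Lambda\dlt g_{n+1}.
\end{equation}

\begin{proposition}\label{prop:K}
The map $K$ is symmetric, and $K_0\eqdef P_VKP_V+P_UKP_U$ is positive definite on $W$.
\end{proposition}
\begin{proof}
Let $\omega\in\Cx^{d+m}$ be an equilibrium with $v=0$ and $\psi(\omega)=0$.
Let $z=1+\eps\tau$, where $\re\tau>0$ and $\eps\downarrow0$, and let $\xi=\Xi_z\omega$.
Then $\psi(\xi)$, $g(\xi)$, and $\varrho(z)$ are $O(\eps)$.
By \eqref{eq:sum2}, \eqref{eq:bal}, and \eqref{eq:K},
\[
  m\psi_i(\xi^{\rm b})=-\eps\re(\tau\,w^*Kw)+O(\eps^{3/2}).
\]
If $\re(\tau\,w^*Kw)<0$, then for small $\eps$ the trajectory $(z^n\xi^{\rm b})$ is anchored and unbounded, contrary to Proposition~\ref{prop:basic}.
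As $\tau$ is arbitrary, $w^*Kw$ is real and nonnegative.
This applies to every $w$ in $V+\ii V$, in $U+\ii U$, or in $V+\ii U$.
The first two choices show that $K_0$ is symmetric positive semidefinite.
The third shows that $K-K_0$ is symmetric.

Suppose that $K_0$ is singular.
Then $K_0a=0$ for some nonzero real $a$ in $V$ or in $U$.
Let $\omega$ have coordinates $(w,v,e)=(a,0,0)$.
Since $\psi(\omega)=0$, Proposition~\ref{prop:basic}(i) gives $s(\omega)\ne0$.
Let $\xi_0$ have coordinates $(0,0,s(\omega))$.
Then $\xi_n=\xi_0+n\omega$ is a trajectory with $(s_n)$ unbounded.
Its residual $r$ is constant, and $P_Wr=-Ka$.

If $a\in V$, then $P_Vr=0$, and so $u_n=0$.
The trajectory is then a run of \eqref{eq:alg} with all $B_i=0$.
If $a\in U$, then $x_n=P_{V^\perp}r$ is constant and $P_Ux_n=0$.
Hence the blocks $x_n^i$ with $\beta_i=0$ share a value $\bar x$, while the blocks $u_n^i$ with $\beta_i>0$ are constant.
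The trajectory is then a run with $B_i=N_{\{\bar x\}}$ for $\beta_i=0$, and $B_i$ constant for $\beta_i>0$; the first kind occurs since $U\neq\{0\}$.
Both instances are solvable, which contradicts Assumption~\ref{ass}(ii).
\end{proof}

The norm in Theorem~\ref{thm} is that of the inner product $\ip{w}{w'}_0\eqdef\ip{K_0w}{w'}$.
The map $K$ itself may be indefinite, but its off-diagonal part is controlled by $\psi$.
With $b\eqdef K\one$, we have
\begin{equation}\label{eq:cross0}
  \textstyle\ip{Kx}{u}=\sum_ib_i\ip{x^i}{u^i}\qquad(x\in V,\ u\in U).
\end{equation}
Thus the quadratic form $\ip{Kw}{w}-\norm w_0^2-2\sum_ib_i\psi_i(\xi)$ vanishes when $g=0$.
Writing $\psi_i(\cdot,\cdot)$ for the symmetric bilinear form of $\psi_i$, we get
\begin{equation}\label{eq:cross}
  \textstyle\big|\ip{Kw}{w'}-\ip{w}{w'}_0-2\sum_ib_i\psi_i(\xi,\xi')\big|\le c\big(\norm\xi\norm{g'}+\norm{\xi'}\norm g\big).
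\end{equation}
Define the \emph{energy} $E(\xi)\eqdef\half\ip{Kw}{w}-\ip{w}{\Lambda g}$.
By \eqref{eq:cross} and Proposition~\ref{prop:basic}(i),
\begin{equation}\label{eq:Epos}
  \psi(\xi)\ge0\quad\Longrightarrow\quad\big|E(\xi)-\half\norm w_0^2\big|\le c\norm\xi\norm g.
\end{equation}

For a trajectory, put
\[
  \eta_n\eqdef\dlt\xi_{n+1},\qquad\zeta_n\eqdef(\eta_n,v_n).
\]
Note that $g_n$ is a subvector of $\zeta_n$, because $e_n=s(\eta_n)$.
From \eqref{eq:K} and the symmetry of $K$,
\begin{equation}\label{eq:wr}
  \ip{w_n}{r_n}=E(\xi_n)-E(\xi_{n+1})+\half\ip{K\dlt w_{n+1}}{\dlt w_{n+1}}-\ip{\dlt w_{n+1}}{\Lambda g_{n+1}}.
\end{equation}
Since $g_{n+1}=g_n+g(\eta_n)$, it follows from \eqref{eq:sum2} that there is a quadratic form $\Gamma$ such that every trajectory satisfies
\begin{equation}\label{eq:energy}
  \textstyle\sum_i\psi_i(\xi_n)=E(\xi_n)-E(\xi_{n+1})+\Gamma(\zeta_n).
\end{equation}
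For a $z$-mode with $z\neq1$, this reads
\begin{equation}\label{eq:energymode}
  \textstyle\sum_i\psi_i(\xi)=(1-|z|^2)E(\xi)+|z-1|^2\,\Gamma\big(\xi,v(\xi)/(z-1)\big).
\end{equation}

\begin{proposition}\label{prop:slow}
Let $\eta\ne0$ be an equilibrium over a real Hilbert space with $\psi(\eta)=0$, and let $\hat v\in W^\perp$.
Then $E(\eta)>0$.
Moreover, for $z\ne1$ near $1$ there are nonzero $z$-modes $\xi_z$, bounded and continuous in $z$, such that for all $i$
\[
  m\psi_i(\xi_z)=(1-|z|^2)E(\eta)+|z-1|^2\Gamma(\eta,\hat v)+O(\varrho(z)^{3/2}).
\]
\end{proposition}
\begin{proof}
Proposition~\ref{prop:basic}(i) gives $g(\eta)=0$, so $E(\eta)>0$ by \eqref{eq:Epos}.
Let $\omega$ have coordinates $(0,\hat v,0)$, and put $\xi=\Xi_z(\eta+(z-1)\omega)$ in the complexified space.
Then $v(\xi)=(z-1)\hat v$ and $\xi=\eta+O(\varrho^{1/2})$.
Also $\psi(\xi)=O(\varrho)$ by \eqref{eq:real}.
Take $\xi_z=\xi^{\rm b}$, and use \eqref{eq:bal} and \eqref{eq:energymode}.
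\end{proof}

\subsection{A Frequency-Domain Inequality}
Let $\Omega$ be the compact set of triples $(z,\eta,\hat v)$ such that $|z|=1$, $\eta\in\Cx^{d+m}$ is a $z$-mode, $\hat v\in W^\perp+\ii W^\perp$, and
\[
  v(\eta)=(z-1)\hat v,\qquad\norm\eta^2+\norm{\hat v}^2=1.
\]
By \eqref{eq:energymode} for $z\ne1$, and by \eqref{eq:sum2} for $z=1$,
\begin{equation}\label{eq:omega}
  \textstyle\sum_i\psi_i(\eta)=|z-1|^2\Gamma(\eta,\hat v)\quad\text{on }\Omega.
\end{equation}
For $k\in\mathbb Z$ and $|z|=1$, let $\Phi_k(z)\eqdef|z^k-1|^2/|z-1|^2$, with $\Phi_k(1)\eqdef k^2$.

\begin{proposition}\label{prop:mult}
There are an integer $k_0\ge1$ and numbers $\lambda_0,\lambda_{ik}\ge0$ such that
\begin{equation}\label{eq:fdi}
  \lambda_0\Gamma(\eta,\hat v)+\sum_{i=1}^m\sum_{k=1}^{k_0}\lambda_{ik}\Phi_k(z)\psi_i(\eta)<0\quad\text{on }\Omega.
\end{equation}
\end{proposition}
\begin{proof}
Suppose not.
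The functions on the left of \eqref{eq:fdi} then form a convex cone that misses the open cone of strictly negative continuous functions on $\Omega$.
By separation, there is a probability measure $\nu$ on $\Omega$ with
\[
  \int\Gamma\,d\nu\ge0,\qquad\Psi(k)\eqdef\int\Phi_k(z)\psi(\eta)\,d\nu\ge0\quad(k\in\mathbb Z).
\]
By \eqref{eq:omega}, $\sum_i\Psi_i(k)=\int|z^k-1|^2\Gamma\,d\nu$, so $\Psi$ is bounded.
Dividing $\Psi(k)$ by $k^2$ and letting $k\to\infty$ gives
\begin{equation}\label{eq:atom}
  \int_{\{z=1\}}\psi(\eta)\,d\nu=0.
\end{equation}
We construct anchored trajectories that violate \eqref{eq:unif}.

\emph{Case 1: $\nu$ is concentrated on $\{z=1\}$.}
Regard the coordinate functions $\eta$ and $\hat v$ as vectors over the real Hilbert space underlying $L^2(\nu;\Cx)$.
Then $\eta$ is an equilibrium, $\psi(\eta)=0$, and $\Gamma(\eta,\hat v)\ge0$.
Applying \eqref{eq:energy} and \eqref{eq:sum} to a constant trajectory shows that $\Gamma(0,\hat v)<0$ for $\hat v\ne0$, and hence $\eta\ne0$.

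Use Proposition~\ref{prop:slow} with $z=(1-\theta^2/(2M))^{1/2}\exp(\ii\theta)$.
For small $\theta>0$ we get $\psi(\xi_z)\ge0$, and in particular $s(\xi_z)\neq0$.
Applying \eqref{eq:unif} to $(z^n\xi_z)$ with $L\to\infty$ gives $|z-1|^2/(1-|z|^2)\le M$.
But this ratio tends to $2M$ as $\theta\to0$.

\emph{Case 2: $\nu(\{z\ne1\})>0$.}
Replace $\nu$ by its restriction to $\{z\ne1\}$.
By \eqref{eq:atom}, this does not change $\Psi$.
We still have $\int\Gamma\,d\nu\ge0$, because the Ces\`aro means of $\sum_i\Psi_i(k)$ tend to $2\int\Gamma\,d\nu$.
Since $\eta\neq0$ on $\{z\neq1\}$ and $\Psi(1)\ge0$, Proposition~\ref{prop:basic}(i) in $L^2(\nu;\Cx)$ gives
\[
  \kappa\eqdef\int\norm{s(\eta)}^2\,d\nu>0.
\]
For $L\to\infty$, we build an anchored trajectory of length $L$ with $\norm{s_0}^2=o(L)$ and $\norm{e_n}^2\ge\kappa-o(1)$.
It is a direct sum of three parts.
The first keeps the high frequencies of $\nu$.
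The second restores the slack that the low frequencies moved between the $\psi_i$, and the third absorbs the remaining errors.

Put $h\eqdef L^{-1/2}$ and $\alpha_k\eqdef\min\{1,k^2h^2\}$.
Fix a smooth even function $\chi_0\colon\R\to[0,1]$ that equals $1$ on $[-\half,\half]$ and vanishes outside $[-1,1]$.
For $z=\exp(\ii\theta)$ with $|\theta|\le\pi$, let
\[
  \textstyle\chi(\theta)\eqdef\chi_0(\theta/h)=\sum_{l\in\mathbb Z}\phi_lz^l.
\]
The coefficients $\phi_l$ are real and even, and they sum to $1$.
They are $O(h(1+h|l|)^{-p})$ for every $p$, so $\sum_{|l|>L}|\phi_l|=o(h^2)$.
From $|z^l-1|^2=2-2\cos l\theta$ we obtain
\begin{equation}\label{eq:chi}
  \frac{1-\chi}{|z-1|^2}=\frac12\sum_l\phi_l\Phi_l,\qquad\chi\Phi_k=\sum_l\phi_l(\Phi_{k+l}-\Phi_l).
\end{equation}
Let $\Theta(l)\eqdef P_{V^\perp}\Psi(l)$, which is bounded and even, and let $\tilde\Theta(k)\eqdef\sum_l\phi_l\Theta(k+l)$.
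All estimates below are uniform over time indices in $[0,L]$ and lags $1\le k\le L$.

\emph{First part.}
Over $L^2(\nu;\Cx)$, let $\xi^{(1)}_n\eqdef z^n(1-\chi)^{1/2}\eta/(z-1)$.
The functions $h^2(1-\chi)/|z-1|^2$ are uniformly bounded and tend to zero pointwise, so $\norm{\xi^{(1)}_0}^2=o(L)$.
Also $\norm{e(\xi^{(1)}_n)}^2\to\kappa$.
Compute the $V^\perp$-components of the following vectors by \eqref{eq:chi}, and their $V$-components by \eqref{eq:omega}:
\begin{align*}
  \psi(\xi^{(1)}_n)&=\half\tilde\Theta(0)+\frac{\one}{m}\int(1-\chi)\Gamma\,d\nu\ \ge\ \half\tilde\Theta(0)-o(1)\one,\\
  \psi(\xi^{(1)}_{n+k}-\xi^{(1)}_n)&=\Psi(k)-\tilde\Theta(k)+\tilde\Theta(0)-\frac{\one}{m}\int\chi|z^k-1|^2\Gamma\,d\nu\\
  &\ge\tilde\Theta(0)-\tilde\Theta(k)-o(1)\alpha_k\one.
\end{align*}
The last step uses $\nu(\{|\theta|\le h\})\to0$.

\emph{Second part.}
Let $t(\theta)\eqdef-\half\chi(\theta)\sum_{|l|\le2L}\Theta(l)\cos l\theta\in V^\perp$.
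The Cauchy-Schwarz inequality and Parseval's identity give $\int\norm{t}\,d\theta=O(\sqrt{hL})=O(h^{-1/2})$.
For $0\le k\le L$,
\[
  \int t(\theta)\cos k\theta\,\frac{d\theta}{2\pi}=-\frac12\sum_{|k+l|\le2L}\phi_l\Theta(k+l)=-\half\tilde\Theta(k)+o(h^2).
\]
Over $L^2([-h,h],d\theta/2\pi)$, let $\xi^{(2)}_n\eqdef z^n\mu(z,t(\theta),h)$.
Proposition~\ref{prop:transfer} gives $\norm{\xi^{(2)}_0}^2=O(h^{-3/2})=o(L)$ and $\int\norm{\psi(\mu)-t}\,d\theta=O(h^{1/2})$.
Since $|z^k-1|^2\le4\alpha_k$ on $[-h,h]$ and $h^2\le\alpha_k$, we get
\[
  \psi(\xi^{(2)}_n)=-\half\tilde\Theta(0)+o(1),\qquad
  \psi(\xi^{(2)}_{n+k}-\xi^{(2)}_n)=\tilde\Theta(k)-\tilde\Theta(0)+o(1)\alpha_k.
\]
The terms involving $\tilde\Theta$ cancel in $\xi'\eqdef\xi^{(1)}\oplus\xi^{(2)}$.
So there are positive $\eps_L\to0$ with
\[
  \psi(\xi'_n)\ge-\eps_L\one,\qquad\psi(\xi'_{n+k}-\xi'_n)\ge-\eps_L\alpha_k\one.
\]

\emph{Third part.}
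Apply Proposition~\ref{prop:slow} with $\hat v=0$ and the equilibrium $\eta_*$ having $x=\one$ and $u=0$.
Fix $a>0$ with $aE(\eta_*)\ge2|\Gamma(\eta_*,0)|+2m$.
Take $z=\rho\exp(\ii\theta)$, where $\rho^2=1-ah^2$ and $|\theta|\le h$.
For small $h$ we have $|z-1|^2\le2h^2$, and thus $\psi(\xi_z)\ge h^2\one$.
Over $L^2([-h,h],d\theta/2h)$, let $\xi^{(3)}_n\eqdef z^n\xi_z/h$.
Then $\norm{\xi^{(3)}_0}^2=O(L)$.
We have $\rho^{2L}\to\exp(-a)$ and $|z^{n+k}-z^n|^2\ge\rho^{2L}(2-2\cos k\theta)$, and the mean of $\cos k\theta$ over $[-h,h]$ is $\sin(kh)/(kh)$.
Hence, for some $a'>0$ independent of $L$,
\[
  \psi(\xi^{(3)}_n)\ge a'\one,\qquad\psi(\xi^{(3)}_{n+k}-\xi^{(3)}_n)\ge a'\alpha_k\one.
\]

The trajectory $\xi'\oplus(\eps_L/a')^{1/2}\xi^{(3)}$ is therefore anchored on $[0,L]$.
Inequality \eqref{eq:unif} gives $(\kappa-o(1))L\le o(L)$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:time}
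After rescaling the multipliers by a common positive factor, every finitely supported sequence $\hat\zeta_n=(\hat\eta_n,\hat v_n)\in\Hs^{d+m}\times W^\perp$, $n\in\mathbb Z$, satisfies
\begin{multline*}
  \sum_n\Big(\norm{\hat\zeta_n}^2+\lambda_0\Gamma(\hat\zeta_n)+\sum_{i,k}\lambda_{ik}\psi_i(\hat\eta_n+\dots+\hat\eta_{n+k-1})\Big)\\
  \le c\sum_n\Big(\norm{e(\hat\eta_n)-s(\dlt\hat\eta_{n+1})}^2+\norm{v(\hat\eta_n)-\dlt\hat v_{n+1}}^2\Big).
\end{multline*}
\end{corollary}
\begin{proof}
Subtract $c(\norm{e(\eta)-(z-1)s(\eta)}^2+\norm{v(\eta)-(z-1)\hat v}^2)$ from the left-hand side of \eqref{eq:fdi}.
By compactness, for large $c$ the resulting Hermitian form is negative definite in all of $(\eta,\hat v)$, uniformly on $|z|=1$.
Rescale it to be at most $-\norm\eta^2-\norm{\hat v}^2$.
This is a matrix inequality, so it also holds for vectors over the complexification of $\Hs$.
Apply it to $\sum_n\hat\zeta_nz^{-n}$ and integrate over the unit circle.
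\end{proof}

\section{General Splitting Algorithm}\label{sec:main}
Let $(\xi_n)$ be a run of \eqref{eq:alg} on an arbitrary instance of \eqref{eq:incl}.
For an averaged iteration, the first differences are bounded and the second differences are square summable.
We begin by recovering these two properties.

\begin{proposition}\label{prop:diff}
We have $\sup_n\norm{\eta_n}^2+\sum_{n\ge0}\norm{\dlt\zeta_{n+1}}^2\le c\norm{\dlt s_1}^2$.
\end{proposition}
\begin{proof}
Let $L\ge k_0$ be an integer, to be chosen depending only on the algorithm.
For $N\ge0$, define
\begin{align*}
  S_i(l)&\eqdef\sum_{n=0}^{N-1}\psi_i(\xi_{n+l}-\xi_n)\ge0, &
  T(l)&\eqdef\sum_{n=0}^{N-1}\norm{\zeta_{n+l}-\zeta_n}^2,\\
  Y(l)&\eqdef\sum_{n=0}^{N-1}\Gamma(\zeta_{n+l}-\zeta_n), &
  X_N&\eqdef\sum_{n=0}^{N-1}\norm{\dlt\zeta_{n+1}}^2=T(1).
\end{align*}
Put $\Delta\eqdef(X_{N+2L}-X_N)^{1/2}$ and $\mathcal E\eqdef\norm{e_0}^2+(\norm{\eta_N}+\Delta)\Delta$.
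We write $a\lesssim a'$ for $a\le a'+c_L\mathcal E$, where $c_L$ depends only on $L$ and the algorithm.

\emph{Boundary terms.}
Suppose that $j$ and $j'$ both lie in $[0,2L]$, or both lie in $[N,N+2L]$.
We claim that
\begin{equation}\label{eq:bdry}
  \norm{\zeta_j-\zeta_{j'}}^2+\norm{\psi(\xi_j-\xi_{j'})}+\big|E(\xi_j-\xi_{j'})-\half\norm{w_j-w_{j'}}_0^2\big|\lesssim0.
\end{equation}
Proposition~\ref{prop:basic}(i) gives $\norm{\eta_n}\le c\norm{e_n}$, and so $\norm{e_{n+1}}\le c\norm{e_n}$.
On the first interval, all the differences involved are therefore at most $c_L\norm{e_0}$ in norm.
On the second interval,
\[
  \norm{g_j-g_{j'}}\le\norm{\zeta_j-\zeta_{j'}}\le c_L\Delta,\qquad\norm{\xi_j-\xi_{j'}}\le c_L(\norm{\eta_N}+\Delta),
\]
and \eqref{eq:bdry} follows from Proposition~\ref{prop:basic}(i) and \eqref{eq:Epos}.
In particular, shifting the range of summation in $S_i(l)$ or $T(l)$ forward by at most $2L-l$ changes the sum by at most $c_L\mathcal E$.

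\emph{One lag.}
The sequence $\xi_n^l\eqdef\xi_{n+l}-\xi_n$ is a trajectory.
Summing \eqref{eq:energy} along it gives, for $1\le l\le2L$,
\begin{equation}\label{eq:lag1}
  \textstyle\sum_iS_i(l)+\half\norm{w_{N+l}-w_N}_0^2\lesssim Y(l)\le c_0T(l),
\end{equation}
where $c_0$ does not depend on $L$.
In particular, $0\lesssim Y(l)$.

The trajectory $\xi^l$ need not be monotone.
However, every quadratic form satisfies
\begin{align*}
  \psi_i(\xi^l_{n+k}-\xi^l_n)={}&\psi_i(\xi_{n+l+k}-\xi_{n+k})+\psi_i(\xi_{n+l}-\xi_n)\\
  &+\psi_i(\xi_{n+l+k}-\xi_{n+l})+\psi_i(\xi_{n+k}-\xi_n)\\
  &-\psi_i(\xi_{n+l+k}-\xi_n)-\psi_i(\xi_{n+l}-\xi_{n+k}),
\end{align*}
and the middle line is nonnegative.
For $1\le l\le L$, apply Corollary~\ref{cor:time} to the sequence that equals $\zeta_{n+l}-\zeta_n$ for $0\le n<N+k_0$ and vanishes elsewhere.
On its right-hand side, only $n=-1$ and $n=N+k_0-1$ contribute.
These terms, and the terms on the left with $n\notin[0,N-1]$, are controlled by \eqref{eq:bdry}.
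Using $0\lesssim Y(l)$, we obtain
\begin{equation}\label{eq:lag2}
  T(l)+\sum_{i,k}\lambda_{ik}\big(2S_i(l)-S_i(l+k)-S_i(|l-k|)\big)\lesssim0.
\end{equation}

\emph{Summing over the lags.}
Since $S_i(0)=0$, the brackets in \eqref{eq:lag2} telescope:
\[
  \sum_{l=1}^L\big(2S_i(l)-S_i(l+k)-S_i(|l-k|)\big)=S_i(k)+\sum_{j=L-k+1}^LS_i(j)-\sum_{j=L+1}^{L+k}S_i(j).
\]
Only $k$ negative terms remain, however large $L$ is.
With $c_1\eqdef c_0\sum_{i,k}k\lambda_{ik}$, inequalities \eqref{eq:lag1} and \eqref{eq:lag2} give
\[
  \sum_{l=1}^LT(l)\lesssim c_1\max_{L<j\le L+k_0}T(j).
\]
For such $j$ and $k_0\le l\le L$, the triangle inequality gives $T(j)\lesssim2T(l)+2T(j-l)$, where $1\le j-l\le L$.
Averaging over $l$, we get
\[
  T(j)\lesssim\frac4{L-k_0+1}\sum_{l=1}^LT(l).
\]
Now fix $L$ with $L-k_0+1\ge8c_1$.
The last two displays imply $X_N=T(1)\lesssim0$.
Then \eqref{eq:lag1} with $l=1$, together with $\norm{g(\eta_N)}\le\Delta$, gives $\norm{\eta_N}^2\lesssim0$.
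By Young's inequality there is a $c_2>0$, depending only on the algorithm, such that for all $N$
\begin{equation}\label{eq:dich}
  X_N+\norm{\eta_N}^2\le c_2\big(\norm{e_0}^2+X_{N+2L}-X_N\big).
\end{equation}

The numbers $Z_N\eqdef X_N-c_2\norm{e_0}^2$ thus satisfy $Z_{N+2L}\ge(1+1/c_2)Z_N$.
If one of them were positive, $X_N$ would grow exponentially, contrary to Proposition~\ref{prop:basic}(iii).
Hence $X_N\le c_2\norm{e_0}^2$ for all $N$, and \eqref{eq:dich} also bounds $\norm{\eta_N}$.
\end{proof}

The first step of the next proof adapts the comparison of $l$-step differences in \cite{BBR}.

\begin{proposition}\label{prop:limit}
The sequence $(\eta_n)$ converges strongly to a vector $\omega$ with $g(\omega)=0$.
\end{proposition}
\begin{proof}
Implicit constants may now depend on the run.
By Proposition~\ref{prop:diff}, the sequences $\eta_n$, $e_n$, and $r_n$ are bounded, while $\dlt\eta_n\to0$ and $g(\eta_n)\to0$.
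By Proposition~\ref{prop:basic}(i), uniformly in $n$ and $l\ge1$,
\begin{equation}\label{eq:growth}
  \xi_{n+l}-\xi_n=O(l),\qquad\psi(\xi_{n+l}-\xi_n)=O(l),\qquad g_{n+l}-g_n=O(l^{1/2}).
\end{equation}

\emph{Speed.}
Let $\ell\eqdef\limsup_n\norm{\dlt w_n}_0$.
Sum \eqref{eq:energy} along $\xi^l$ from $p$ to $n-1$, and use \eqref{eq:Epos} and \eqref{eq:growth}:
\[
  \norm{w_{n+l}-w_n}_0^2\le\norm{w_{p+l}-w_p}_0^2+O(l^{3/2})+cl^2\sum_{j>p}\norm{\dlt\zeta_j}^2.
\]
Since $\dlt\eta_n\to0$, the limit superior of the left-hand side as $n\to\infty$ is $l^2\ell^2$.
Divide by $l^2$, let $l\to\infty$, and then let $p\to\infty$.
This gives $\ell\le\liminf_l\norm{w_l}_0/l$.
The triangle inequality gives $\limsup_l\norm{w_l}_0/l\le\ell$, so $\norm{w_n}_0/n\to\ell$.

\emph{Direction.}
Let $\omega$ be a weak cluster point of the bounded sequence $2N^{-2}\sum_{n<N}\xi_n$, and put $\bar w\eqdef w(\omega)$.
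Then $g(\omega)=0$ by \eqref{eq:growth}, and $\norm{\bar w}_0\le\ell$.
By \eqref{eq:wr}, \eqref{eq:Epos}, and \eqref{eq:growth},
\[
  \textstyle\sum_{n<N}\ip{w_n}{r_n}=-E(\xi_N-\xi_0)+O(N^{3/2})=-\half\ell^2N^2+o(N^2).
\]
Fix $j$.
Monotonicity and \eqref{eq:sum} give $\ip{w_n-w_j+v_n-v_j}{r_n-r_j}\ge0$, and hence $\ip{w_n}{r_j}\le\ip{w_n}{r_n}+o(n)$.
Summing over $n<N$ and passing to the cluster point yields
\begin{equation}\label{eq:sep}
  \ip{\bar w}{r_j}\le-\ell^2\quad\text{for all }j.
\end{equation}

To use \eqref{eq:sep}, we need to replace $K$ by $K_0$.
We have
\[
  2\psi_i(\xi_n,\xi_j-\xi_0)=\psi_i(\xi_n-\xi_0)-\psi_i(\xi_n-\xi_j)+\psi_i(\xi_j)-\psi_i(\xi_0).
\]
For $n>j$, the first two terms on the right are $O(n)$ with a constant independent of $j$.
Passing to the cluster point shows that $\psi_i(\omega,\xi_j-\xi_0)$ is bounded in $j$.
The second differences of this bounded real sequence tend to zero, and therefore so do its first differences $\psi_i(\omega,\eta_j)$.
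Now \eqref{eq:cross}, \eqref{eq:K}, and \eqref{eq:sep} give
\[
  \ip{\bar w}{\dlt w_{j+1}}_0=\ip{\bar w}{K\dlt w_{j+1}}+o(1)=-\ip{\bar w}{r_j}+o(1)\ge\ell^2+o(1).
\]
Thus $\limsup_j\norm{\dlt w_j-\bar w}_0^2\le\ell^2-2\ell^2+\ell^2=0$.
Together with $g(\eta_j)\to0$, this proves $\eta_j\to\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
By Proposition~\ref{prop:limit}, the differences converge strongly.
Since $g(\omega)=0$, we have $\dlt x\in V$, $\dlt u\in U$, and $\bar w=\dlt x+\dlt u$.
Also $P_Wr_n\to-K\bar w$ by \eqref{eq:K}.
As $\psi(\omega)\ge0$ and $e(\omega)=0$, Proposition~\ref{prop:basic}(i) gives $\psi(\omega)=0$.
Hence, by \eqref{eq:sum} and \eqref{eq:cross},
\begin{equation}\label{eq:xu}
  \tfrac1n\ip{x_n}{u_n}=\tfrac1n\ip{w_n+v_n}{r_n}\to-\ip{\bar w}{K\bar w}=-\norm{\bar w}_0^2.
\end{equation}

(ii): Divide $\ip{x_n-x}{u_n-u}\ge0$ by $n$ and use \eqref{eq:xu}.
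This gives the stated inequality, whose left-hand side equals $\ip{\bar w}{r}$ for the residual $r$ of $(x,u)$.
If $\omega\ne0$, then $\bar w\neq0$, and the residual is bounded away from zero.
If $\omega=0$, then $e_n\to0$, and so $r_n\to0$.

(i): It remains to compare with a second run $(\xi'_n)$, with limits $\omega'$ and $\bar w'$.
Dividing $\psi(\xi_n-\xi_n')\ge0$ by $n^2$ gives $\psi(\omega-\omega')\ge0$, and hence $\psi(\omega-\omega')=0$ as above.
So $\psi_i(\omega,\omega')=0$ for all $i$, and $\ip{\bar w}{K\bar w'}=\ip{\bar w}{\bar w'}_0$ by \eqref{eq:cross}.
Applying (ii) to the iterates of the second run gives $\ip{\bar w}{\bar w'}_0\ge\norm{\bar w}_0^2$.
Exchanging the runs and adding, we get $\bar w=\bar w'$, and thus $\omega=\omega'$.

(iii): Let $x\in\dom f$ and $u\in\dom f^*$.
The Fenchel-Young inequality gives
\[
  \ip{x_n}{u_n}=f(x_n)+f^*(u_n)\ge\ip{x_n}{u}-f^*(u)+\ip{x}{u_n}-f(x).
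\]
Divide by $n$, use \eqref{eq:xu}, and take suprema over $x$ and $u$:
\begin{equation}\label{eq:upper}
  \sigma_{\dom f}(\dlt u)+\sigma_{\dom f^*}(\dlt x)\le-\norm{\dlt u}_0^2-\norm{\dlt x}_0^2.
\end{equation}
Next, let $u\in U$ satisfy $\sigma_{\dom f}(u)<\infty$.
Each sequence $\ip{x_n^i}{u^i}$ is bounded above, so $\ip{\dlt x^i}{u^i}\le0$.
These numbers sum to zero, and so they all vanish.
By \eqref{eq:cross0}, $\ip{K\bar w}{u}=\ip{\dlt u}{u}_0$.
Taking the limit in $\sigma_{\dom f}(u)\ge\ip{x_n}{u}=\ip{r_n}{u}$ gives the first of the inequalities
\[
  \sigma_{\dom f}(u)\ge-\ip{\dlt u}{u}_0\quad(u\in U),\qquad\sigma_{\dom f^*}(x)\ge-\ip{\dlt x}{x}_0\quad(x\in V).
\]
The second follows in the same way from $u_n\in\dom f^*$.
By \eqref{eq:upper}, they are equalities at $u=\dlt u$ and $x=\dlt x$.
Completing the square gives the two minimization formulas.
The equivalences follow from these relations and Fact~\ref{fact:cert}.
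\end{proof}

\section{ADMM and PDHG with Long Steps}\label{sec:ex}
We now take $m=2$ and $\beta_1=\beta_2=0$, and return to the problem studied in \cite{BL}:
\begin{equation}\label{eq:qp}
  \underset{x\in\Hs_1}{\rm minimize}\quad f_0(x)\eqdef\half\ip{Qx}{x}+\ip qx\quad\text{subject to}\quad Ax\in C.
\end{equation}
Here $Q$ is bounded, self-adjoint, and monotone, $A\colon\Hs_1\to\Hs_2$ is bounded and linear, and $C$ is nonempty, closed, and convex.
We do not require the ranges of $Q$ and $A$ to be closed.
The certificates of primal and dual strong infeasibility used in \cite{BGSB,BL} are vectors $\bar y$ and $\bar x$ with
\begin{gather}
  A^*\bar y=0,\qquad\sigma_C(\bar y)<0,\label{eq:pc}\\
  Q\bar x=0,\qquad A\bar x\in\rec C,\qquad\ip{q}{\bar x}<0.\label{eq:dc}
\end{gather}
For both algorithms below, convergence on solvable problems is known \cite{Glowinski,HMXY}.
We include short verifications of Assumption~\ref{ass}(ii) to show that only monotonicity is used.
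In them, we subtract an equilibrium corresponding to a solution, so that $0\in B_10\cap B_20$.
In this section, $x_n$, $y_n$, and $z_n$ denote the usual variables of each algorithm.

\subsection{Alternating Direction Method of Multipliers}
With unit penalty and multiplier step $\tau$, the iteration is
\begin{equation}\label{eq:admm}
  x_{n+1}=J_{B_1}(z_n-y_n),\quad z_{n+1}=J_{B_2}(x_{n+1}+y_n),\quad y_{n+1}=y_n+\tau(x_{n+1}-z_{n+1}).
\end{equation}
It has the form \eqref{eq:alg} with state $(z,y)$.
Its equilibria are given by $x^1=x^2=z$ and $u^2=-u^1=y$, so Assumption~\ref{ass}(i) holds.

\begin{corollary}\label{cor:admm}
Theorem~\ref{thm} applies to \eqref{eq:admm} for all $0<\tau<(1+\sqrt5)/2$.
In particular, split \eqref{eq:qp} on $\Hs_1\times\Hs_2$ as $f_1(x,p)=f_0(x)+\iota_{\{Ax=p\}}$ and $f_2(x,p)=\iota_C(p)$.
Then $\dlt y_n\to(0,\bar y)$ and $\dlt z_n\to(\bar x,A\bar x)$.
The vector $\bar y$ satisfies \eqref{eq:pc} if some vector does, and is zero otherwise.
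The same holds for $\bar x$ and \eqref{eq:dc}.
\end{corollary}
\begin{proof}
Let $a_n\eqdef x_n-z_n$ and $H_n\eqdef\norm{z_n}^2+\norm{y_n}^2/\tau$.
Monotonicity of $B_1$ and $B_2$ relative to the origin gives
\[
  H_{n+1}+(2-\tau)\norm{a_{n+1}}^2+2\ip{a_{n+1}}{\dlt z_{n+1}}+\norm{\dlt z_{n+1}}^2\le H_n.
\]
For $n\ge1$, monotonicity of $B_2$ at consecutive iterates gives $\ip{a_{n+1}}{\dlt z_{n+1}}\ge(1-\tau)\ip{a_n}{\dlt z_{n+1}}$.
Hence the nonnegative quantity $H_n+(2-\tau)\norm{a_n}^2$ decreases in each step by at least
\[
  (2-\tau)\norm{a_n}^2+2(1-\tau)\ip{a_n}{\dlt z_{n+1}}+\norm{\dlt z_{n+1}}^2.
\]
This form is positive definite when $\tau^2-\tau<1$, which proves Assumption~\ref{ass}(ii).

For the given splitting, $\sigma_{\dom f}(-y,y)$ is finite only if $y=(0,\bar y)$ with $A^*\bar y=0$, and it then equals $\sigma_C(\bar y)$.
The function $\sigma_{\dom f^*}$ is the recession function of $f$.
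On $V$, it is finite only at vectors whose blocks are $(\bar x,A\bar x)$ with $Q\bar x=0$ and $A\bar x\in\rec C$, and it then equals $\ip q{\bar x}$.
Now apply Theorem~\ref{thm}(iii).
\end{proof}

\begin{remark}\label{rem:admm}
Let $\Hs=\R$ and $\tau>1$.
For $(B_1,B_2)=(N_{\{0\}},0)$, iteration \eqref{eq:admm} maps the state $(0,1)$ to $(1,1-\tau)$.
For $(B_1,B_2)=(0,N_{\{0\}})$, it maps $(1,1-\tau)$ to $(0,1-\tau+\tau^2)$.
Both maps fix the origin, and $1-\tau+\tau^2>1$.
So no norm makes both of them nonexpansive.
\end{remark}

\subsection{Primal-Dual Hybrid Gradient Algorithm}
After rescaling, we may assume that $\norm A\le1$ and that the primal and dual step sizes both equal $\gamma$.
The algorithm of \cite{CP} for \eqref{eq:qp} is then
\begin{equation}\label{eq:pdhg}
  x_{n+1}=\prox_{\gamma f_0}(x_n-\gamma A^*y_n),\qquad y_{n+1}=\prox_{\gamma\sigma_C}\big(y_n+\gamma A(2x_{n+1}-x_n)\big).
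\end{equation}
Its usual interpretation as a nonexpansive iteration requires $\gamma\norm A\le1$.

\begin{corollary}\label{cor:pdhg}
If $\gamma>0$ and $\gamma^2<4/3$, then $(\dlt x_n,\dlt y_n)$ converges strongly to a pair $(\bar x,\bar y)$ with the certificate properties stated in Corollary~\ref{cor:admm}.
\end{corollary}
\begin{proof}
First consider the iteration
\begin{equation}\label{eq:pd}
  x_{n+1}=J_{\gamma B_1}(x_n-\gamma y_n),\qquad y_{n+1}=J_{\gamma B_2^{-1}}\big(y_n+\gamma(2x_{n+1}-x_n)\big).
\end{equation}
It has the form \eqref{eq:alg} with state $(x,y)$, and its equilibria are given by $x^1=x^2=x$ and $u^2=-u^1=y$.
Let $a_n\eqdef\dlt x_{n+1}$, $b_n\eqdef\dlt y_{n+1}$, and $H(x,y)\eqdef\norm x^2+\norm y^2-2\gamma\ip xy$.
Monotonicity relative to the origin, and monotonicity of $B_1$ at consecutive iterates, give
\[
  H(x_{n+1},y_{n+1})+H(a_n,b_n)\le H(x_n,y_n),\qquad\ip{a_{n+1}}{a_{n+1}-a_n+\gamma b_n}\le0.
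\]
With $H_n\eqdef H(x_n,y_n)+\half\norm{a_n}^2$ and $p_n\eqdef2a_n-a_{n+1}$, their sum is
\[
  H_{n+1}+\big(\tfrac13\norm{p_n}^2-\gamma\ip{p_n}{b_n}+\norm{b_n}^2\big)+\tfrac16\norm{a_n+a_{n+1}}^2\le H_n.
\]
The bracket is positive definite because $\gamma^2<4/3$.
Monotonicity of $B_1$ also gives $\ip{x_{n+1}}{a_n+\gamma y_n}\le0$, and hence
\[
  H_n\ge\norm{x_{n+1}}^2+\norm{y_n+\gamma a_n}^2+(\tfrac32-\gamma^2)\norm{a_n}^2.
\]
So \eqref{eq:pd} satisfies Assumption~\ref{ass}.

To include $A$, we use a lifting in the manner of \cite{OV}.
Define isometries into $\Hs_2\times\Hs_1$ by $I_1x\eqdef(Ax,(\Id-A^*A)^{1/2}x)$ and $I_2y\eqdef(y,0)$, so that $I_2^*I_1=A$.
Let $f_1(I_1x)\eqdef f_0(x)$, with $f_1=+\infty$ off the range of $I_1$, and let $f_2\eqdef\iota_{C\times\Hs_1}$.
If $(x_n,y_n)$ follows \eqref{eq:pdhg}, then $(I_1x_n,I_2y_n)$ follows \eqref{eq:pd} with $B_i=\partial f_i$.
The certificates of Fact~\ref{fact:cert} for this splitting are exactly the vectors $(-I_2\bar y,I_2\bar y)$ with \eqref{eq:pc}, and $(I_1\bar x,I_1\bar x)$ with \eqref{eq:dc}.
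Theorem~\ref{thm} completes the proof.
\end{proof}

\begin{remark}
Boundedness alone is not enough in Assumption~\ref{ass}(ii).
The Peaceman-Rachford iterates are bounded on every solvable problem, yet they satisfy $s_{n+1}=-s_n$ for $(B_1,B_2)=(0,N_{\{0\}})$.
We do not know whether square summability can be weakened to $\dlt s_n\to0$, or whether Theorem~\ref{thm}(iii) remains true when convergence is assumed only for subdifferentials.
As in \cite{BL}, the limits do not distinguish a weakly infeasible problem from a feasible one.
\end{remark}

\end{document}
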